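\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Root-to-leaves projections and a short proof of the\\
HSS approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every hierarchically semiseparable (HSS) block row and column of a
matrix, for a binary cluster tree of depth $p$, is within $\epsilon$ of rank $k$
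in the $2$-norm. Kressner, Massei, and Robol proved that the matrix is then
within $\sqrt{2^{p+2}-4}\,\epsilon$ of a matrix of HSS rank at most $k$. We give
a short proof of this theorem, with the same constant. The $2^{p+2}-4$ blocks are
projected one at a time, from the root to the leaves, onto singular vectors of
the \emph{original} matrix, and a single identity shows that each projection adds
at most $\epsilon^2$ to the squared error. An example with $k=1$ shows that the
constant cannot be lowered below $\sqrt{2^p-2}$. The theorem was originally
applied to Sylvester equations $AX+XB=C$ with HSS coefficients for which $A$ and
$-B$ have disjoint numerical ranges. For this application we give a direct
argument that removes the dependence on $p$.
\end{abstract}

\section{Introduction}

The subject of this note is the passage from local to global low-rank
approximation of a matrix $A\in\mathbb C^{n\times n}$. A cluster tree of depth
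$p$ singles out a family of index sets $J\subset\{1,\ldots,n\}$, and $A$ is a
hierarchically semiseparable (HSS) matrix of rank $k$ if all the blocks
\begin{equation}\label{eq:blocks}
  A(J,J^c),\qquad A(J^c,J)
\end{equation}
have rank at most $k$, where $J^c$ is the complement of $J$. Such matrices admit
compact storage and fast solvers~\cite{Xia2010}. In applications one usually
knows only that each block in~\eqref{eq:blocks} is within $\epsilon$ of rank $k$.
The blocks overlap, so their low-rank approximations need not fit together.
Kressner, Massei, and Robol~\cite[Theorem~4.7]{KMR} showed that there is
nevertheless an HSS matrix $H$ of rank $k$ with
\begin{equation}\label{eq:main}
  \norm{A-H}_2\le\sqrt{2^{p+2}-4}\cdot\epsilon .
\end{equation}

Several related bounds are available. The Frobenius norm is treated by Xi, Xia,
Cauley, and Balakrishnan~\cite[Corollary~4.3]{Xi2014} and, in quasi-optimal form,
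by Amsel et al.~\cite{Amsel2025}. B\"orm~\cite{Borm2010} analyzes
$\mathcal H^2$-matrices through the orthogonality of the errors made by nested
bases, and Massei, Palitta, and Robol~\cite[Theorem~2.16]{MPR} deal with
quasiseparable matrices. The recompression routine of~\cite{hmtoolbox} truncates
a matrix given in HSS format from the root downwards. Its $2$-norm error bound
has the same order as~\eqref{eq:main}, with a larger constant.

The proof of~\eqref{eq:main} in~\cite{KMR} starts at the leaves. It projects the
block rows, then the block columns of the result, passes to a smaller matrix on
an auxiliary tree, applies induction there, and lifts the outcome back. As the
projectors are computed from matrices that have already been modified, a separate
lemma~\cite[Lemma~4.6]{KMR} has to show that the hypothesis on the blocks
survives these operations.

The proof given here starts at the root and takes every projector from $A$
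itself. The hypothesis is then only ever applied to $A$, so the preservation
lemma and the auxiliary tree disappear, and no nested bases are constructed. What
is left is one step, applied once to each block in~\eqref{eq:blocks}, and
$2^{p+2}-4$ is simply the number of these blocks. The idea of applying
projectors of the original data in root-to-leaves order, and of telescoping the
error by Pythagoras' theorem, is borrowed from Grasedyck's hierarchical SVD of
tensors~\cite{Grasedyck2010}, which concerns the Frobenius norm. In the $2$-norm
there is an obstacle, because projecting one block of a matrix can increase its
norm. The order of the steps removes the obstacle as well: when $J$ is reached,
the error still vanishes on $J\times J$, so that projecting its block row is the
same as multiplying the whole error by an orthogonal projector.

The note is organized in two parts. Section~\ref{sec:hss} contains the proof
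of~\eqref{eq:main}, which uses nothing beyond the singular value decomposition,
followed by a lower bound for the constant. Section~\ref{sec:sylv}, which is
independent of that proof, returns to the application to Sylvester equations for
which~\eqref{eq:main} was developed. Section~\ref{sec:concl} concludes.

\section{HSS approximability}\label{sec:hss}

\subsection{HSS matrices}

A \emph{cluster tree} $\T_p$ of depth $p$ is a binary tree with $2^\ell$ nodes on
level $\ell=0,\ldots,p$. Its root is the set $\{1,\ldots,n\}$, and every node
above level $p$ is the disjoint union of its two children. We use the terminology
of~\cite[Definition~4.5]{KMR}.

\begin{definition}
Let $A\in\mathbb C^{n\times n}$, $k\in\mathbb N$, and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For a node $J$ of $\T_p$ other than the root, $A(J,J^c)$ is an
\emph{HSS block row} and $A(J^c,J)$ is an \emph{HSS block column} of $A$.
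\item[(b)] $A$ is a \emph{$(\T_p,k)$-HSS matrix} if all these blocks have rank at
most $k$.
\item[(c)] $A$ is an \emph{$\epsilon$-$(\T_p,k)$-HSS matrix} if each of these
blocks is within $\epsilon$, in the $2$-norm, of a matrix of rank at most $k$.
\end{enumerate}
\end{definition}

Let $\Pi_J$ be the orthogonal projector onto $k$ dominant left singular vectors
of $A(J,J^c)$, and let $\Pi'_J$ be the one onto $k$ dominant right singular
vectors of $A(J^c,J)$. If $J$ has fewer than $k$ elements, we take the identity.
These projectors have rank at most $k$ and, by the optimality of the truncated
SVD, condition (c) gives
\begin{equation}\label{eq:svd}
  \norm{(I-\Pi_J)A(J,J^c)}_2\le\epsilon,\qquad
  \norm{A(J^c,J)(I-\Pi'_J)}_2\le\epsilon .
\end{equation}

\subsection{Root-to-leaves projection}

Algorithm~\ref{alg:sweep} applies each of these projectors once.

\begin{algorithm}[ht]
\caption{Root-to-leaves projection of $A$}\label{alg:sweep}
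\begin{algorithmic}[1]
\State $H\gets A$
\For{$\ell=1,\ldots,p$ and each node $J$ on level $\ell$}
  \State $H(J,J^c)\gets \Pi_J\,H(J,J^c)$ \Comment{row step}
  \State $H(J^c,J)\gets H(J^c,J)\,\Pi'_J$ \Comment{column step}
\EndFor
\State \Return $H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~4.7]{KMR}}]\label{thm:main}
For every $\epsilon$-$(\T_p,k)$-HSS matrix $A\in\mathbb C^{n\times n}$ there is a
$(\T_p,k)$-HSS matrix $H$ with
$\norm{A-H}_2\le\sqrt{2^{p+2}-4}\cdot\epsilon$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:sweep} makes $2(2+4+\cdots+2^p)=2^{p+2}-4$ steps, and each
step leaves its own block with rank at most $k$. It therefore suffices to show
that a step does not raise the rank of any block treated earlier, and that it
increases $\norm{A-H}_2^2$ by at most $\epsilon^2$. A column step is a row step
for the adjoints, so we consider the row step at a node $J$.

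A block treated earlier has the form $H(L,L^c)$, where $L$ or $L^c$ is a node no
deeper than $J$. Hence
\begin{equation}\label{eq:side}
  J\subseteq L\qquad\text{or}\qquad J\subseteq L^c .
\end{equation}
In the first case $L^c\subseteq J^c$, and the step multiplies the rows of
$H(L,L^c)$ indexed by $J$ by $\Pi_J$. In the second case it does not change
$H(L,L^c)$. Either way, the rank does not grow.

Let $\Delta$ and $\Delta_+$ be the values of $A-H$ before and after the step.
By~\eqref{eq:side}, no earlier step has touched $H(J,J)$, so $\Delta(J,J)=0$.
Listing the indices in $J$ first, we obtain
\begin{equation}\label{eq:step}
  \Delta_+=
  \begin{bmatrix}0&(I-\Pi_J)A(J,J^c)\\0&0\end{bmatrix}
  +\begin{bmatrix}\Pi_J&0\\0&I\end{bmatrix}\Delta .
\end{equation}
The two terms have orthogonal ranges. The first has norm at most $\epsilon$
by~\eqref{eq:svd}, and the second has norm at most $\norm{\Delta}_2$. Thus
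$\norm{\Delta_+x}_2^2\le\epsilon^2+\norm{\Delta}_2^2$ for every unit vector $x$.
\end{proof}

\begin{remark}
Property~\eqref{eq:side} holds for a cluster tree of any shape, provided that
parents are visited before their children. Moreover, Pythagoras' theorem applies
to~\eqref{eq:step} in the Frobenius norm too. For an arbitrary matrix $A$ and
either norm, the proof thus gives
\[
  \norm{A-H}^2\le\sum_Y\ \min_{\rank Z\le k}\norm{Y-Z}^2,
\]
where $Y$ runs through the HSS block rows and columns of $A$. The block rows on
one level of $\T_p$ are disjoint, and so are the block columns. It follows that
$\norm{A-H}_F^2\le 2p\,\norm{A-G}_F^2$ for every $(\T_p,k)$-HSS matrix $G$. This
is the quasi-optimality factor obtained in~\cite[Section~3]{Amsel2025} for
leaves-to-root compression with exact SVDs.
\end{remark}

\subsection{A lower bound for the constant}

For large $p$, the constant in Theorem~\ref{thm:main} is within a factor of about
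$2$ of the best possible one.

\begin{example}\label{exa:lower}
Let $p\ge2$, $N=2^p$, and $k=1$, and suppose that each leaf has two indices.
Denote the two unit vectors of the $i$th leaf by $e_i,f_i$, and the number of its
sibling by $i'$. For $\lambda>2\sqrt N\epsilon$, set
\[
  A=\lambda\sum_{i=1}^N e_ie_{i'}^*+\epsilon\,(f_1+\cdots+f_{N-2})\,e_N^* .
\]
The first sum does not meet the HSS blocks above level $p$, so these have rank at
most one. On level $p$, each block column has only one nonzero column, and each
block row has rank one after deleting at most one entry $\epsilon$. Hence $A$ is
an $\epsilon$-$(\T_p,1)$-HSS matrix.

Let $H$ be any $(\T_p,1)$-HSS matrix with
$\delta:=\norm{A-H}_2\le2\sqrt N\epsilon$. For $i\le N-2$, the rows $e_i,f_i$ and
the columns $e_{i'},e_N$ select a $2\times2$ submatrix of the $i$th block row. It
equals $\operatorname{diag}(\lambda,\epsilon)$ for $A$ and is singular for $H$,
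which forces $\abs{f_i^*He_N}\le\delta^2/(\lambda-\delta)$. Therefore
\[
  \delta\ge\norm{(A-H)e_N}_2\ge
  \sqrt{N-2}\,\Big(\epsilon-\frac{\delta^2}{\lambda-\delta}\Big).
\]
Letting $\lambda\to\infty$ shows that Theorem~\ref{thm:main} fails for every
constant smaller than $\sqrt{2^p-2}$.
\end{example}

\section{Compressibility of solutions of Sylvester equations}\label{sec:sylv}

Consider the equation $AX+XB=C$ with $(\T_p,k)$-HSS coefficients. Assume that the
numerical ranges of $A$ and $-B$ lie in disjoint compact sets $E$ and $F$,
respectively, so that the solution $X$ is unique. Let
\[
  Z_h(E,F):=\inf_r\frac{\max_{E}\abs{r}}{\min_{F}\abs{r}}
\]
be the Zolotarev number. Here $r$ ranges over the rational functions with
numerator and denominator of degree at most $h$ that have no pole in $E$ and no
zero in $F$. We set $K=1$ if $A$ and $B$ are normal, and $K=(1+\sqrt2)^2$
otherwise.

In~\cite[Corollary~4.9]{KMR}, each HSS block of $X$ is approximated separately,
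following~\cite{MPR}, and Theorem~\ref{thm:main} is then invoked. This yields a
$(\T_p,3kh)$-HSS approximation with relative error at most
$(1+\sqrt2)\sqrt{2^{p+2}-4}\,K Z_h(E,F)$. The loss depending on $p$ can be
avoided, because the iterates of the ADI method are themselves HSS matrices of
the right rank. The ADI recurrence and its error formula are
classical~\cite{Benner2009}, and their use for bounding ranks in terms of
Zolotarev numbers follows~\cite{Beckermann2017}. We only add a count of
off-diagonal ranks.

\begin{theorem}\label{thm:sylv}
Let $A,B,C\in\mathbb C^{n\times n}$ be $(\T_p,k)$-HSS matrices, let $E,F$ be
disjoint compact sets containing the numerical ranges of $A$ and $-B$, and let
$AX+XB=C$. For every $h\ge1$ there is a $(\T_p,3kh)$-HSS matrix $\widetilde X$
with
\[
  \norm{X-\widetilde X}_2\le K\,Z_h(E,F)\,\norm{X}_2 .
\]
\end{theorem}

\begin{proof}
Take $r=u/v$ in lowest terms, as in the definition of $Z_h$, and set
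\[
  X_r:=X-v(A)^{-1}u(A)\,X\,v(-B)u(-B)^{-1}.
\]
By the theorem of Crouzeix and Palencia~\cite{Crouzeix2017}, if $f$ is rational
without poles in the numerical range of a matrix $G$, then $\norm{f(G)}_2$ is at
most $1+\sqrt2$ times the maximum of $\abs f$ on that set. For normal $G$ the
factor is $1$. Applying this to $r(A)$ and $(1/r)(-B)$ gives
\[
  \norm{X-X_r}_2\le K\,\frac{\max_E\abs r}{\min_F\abs r}\,\norm X_2 .
\]
The $(\T_p,3kh)$-HSS matrices form a closed set, so the distance from $X$ to this
set is attained. It remains to show that $X_r$ belongs to it.

By closedness and a small perturbation of $u$ and $v$, we may assume that both
have degree exactly $h$. Let $\alpha_j$ and $\beta_j$ be their respective zeros,
put $\gamma_j=\beta_j-\alpha_j$, and define
\[
  R_j=(A-\beta_jI)^{-1},\quad S_j=(B+\alpha_jI)^{-1},\quad
  M_j=I+\gamma_jR_j,\quad N_j=I+\gamma_jS_j .
\]
The matrices $X_j:=X-M_j\cdots M_1XN_1\cdots N_j$ satisfy $X_0=0$ and $X_h=X_r$.
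Since
\[
  (A-\beta_jI)X(B+\alpha_jI)-(A-\alpha_jI)X(B+\beta_jI)=-\gamma_jC,
\]
we have $X-M_jXN_j=-\gamma_jR_jCS_j$, and hence
\begin{equation}\label{eq:adi}
  X_j=M_jX_{j-1}N_j-\gamma_jR_jCS_j .
\end{equation}

Partition all matrices according to $(L,L^c)$, where $L$ or $L^c$ is a node other
than the root, and drop the index $j$ from $M,N,R,S,\gamma$. For any $Y$,
\[
  (MYN)_{12}=M_{11}Y_{12}N_{22}+M_{12}(YN)_{22}+M_{11}Y_{11}N_{12},
\]
and the same expansion applies to $RCS$. As $M_{12}=\gamma R_{12}$ and
$N_{12}=\gamma S_{12}$, equation~\eqref{eq:adi} yields
\[
  (X_j)_{12}=M_{11}(X_{j-1})_{12}N_{22}-\gamma R_{11}C_{12}S_{22}
  +R_{12}W+W'S_{12}
\]
for some matrices $W,W'$. Finally, recall that $G_{12}$ and $(G^{-1})_{12}$ have
the same rank for every invertible $G$. Indeed, if $V$ is the coordinate subspace
of $L^c$, their kernels are $V\cap G^{-1}V$ and its image $GV\cap V$ under $G$.
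So $R_{12}$ and $S_{12}$, like $C_{12}$, have rank at most $k$. Each of the $h$
steps therefore adds at most $3k$ to the rank of the $(1,2)$ block.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have derived the HSS approximation theorem of~\cite{KMR}, with its original
constant, from the one-step identity~\eqref{eq:step}. For Sylvester equations
with HSS coefficients and disjoint numerical ranges of $A$ and $-B$, we have
shown that the factor depending on the depth of the tree is not needed.

Two points are not addressed. Algorithm~\ref{alg:sweep} serves as a proof device
and works with dense blocks, so we make no claim about its efficiency. Also, for
$p\ge2$ the best constant in Theorem~\ref{thm:main} lies between $\sqrt{2^p-2}$
and $2\sqrt{2^p-1}$, and we have not determined its value.

\end{document}
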